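# Stalling or Chattering in Closed-Loop Pulse-Based Control with a Limited Energy Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bistable circuits in synthetic biology can be switched by a temporal pulse, whose optimal magnitude and length solve a static program built on the dominant Koopman eigenfunction. Since the program accepts any initial state, it can be solved again every $h$ time units with the energy that is left. In this paper, we ask how this closed loop depends on $h$ when the model is exact. We consider strongly monotone bistable systems whose other equilibria are linearly unstable, and budgets that allow a pulse to switch the system but not to reach the zero isostable. Let $\Lambda=|\lambda_1|^{-1}\ln(1/(h+\varepsilon))$, where $\lambda_1$ is the dominant eigenvalue and $\varepsilon$ is the target tolerance. We show that for small $h$ and $\varepsilon$ either the control signal chatters, with total variation of order $1/h$, or the state stalls at the separatrix, and both the switching time and the convergence time equal $\Lambda+O(\sqrt\Lambda)$. In the second case fast sampling is harmful, since a single well-timed update gives a convergence time bounded independently of $\varepsilon$. We prove that stalling occurs in any dimension if the budget is close to the least switching energy or if optimal pulses are unique. It also occurs for scalar input-affine systems started at the lower equilibrium. A planar example shows that chattering can avoid the delay.

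## I. Introduction

Bistable circuits such as the genetic toggle switch [1] serve as memory elements in synthetic biology. Writing to this memory means driving the state from one stable equilibrium to the other, with crude actuators and a limited dose. This has motivated the use of temporal pulses

$$u(t)=\begin{cases}\mu & 0\le t<\tau,\\ 0 & t\ge\tau,\end{cases}\tag{1}$$

whose energy $\mu\tau$ is subject to a budget.

Sootla, Mauroy and Ernst [2] showed that, for a monotone system, the pulse that reaches a small isostable of the target fastest solves a static optimization program. Two of their remarks lead to our question. First, the initial state in the program is arbitrary, so the program defines a feedback. Second, the restriction to pulses destroys the semigroup property of the value function. The feedback may therefore keep revising its plan even when the model is exact. *What do these revisions achieve, and how often should they be made?*

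A revision never postpones the predicted arrival, so one may expect frequent revisions to be best. We show that they can be far worse than a single one. We work with strongly monotone bistable systems whose other equilibria are linearly unstable, and with budgets that let a pulse switch the system but not reach the zero isostable. Unless the control signal chatters, the closed loop brings the state to the separatrix and holds it there with weaker and weaker pulses. We compute the duration of this stall with the exact leading constant. We also give three conditions that force it, and an example in which chattering avoids it.

*Related Work.* The set of switching pulses of a monotone system was studied in [3] and related to the Koopman operator in [4]. The static program of [2] was extended to uncertain parameters in [5], where the state is also kept near a saddle on purpose. The closed-loop simulations in [2] address model errors. They freeze the end time of the pulse and use a budget large enough to reach the zero isostable, so they lie outside the regime studied here.

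Re-solving the program is a form of predictive control with a single blocked move. The fact that it does no worse than the first plan is the standard rollout argument [6]. Feasibility, stability and convergence under move blocking are treated in [7]–[9], and examples of predictive controllers without robustness are given in [10]. The first-order cancellation behind our lower bound is the envelope theorem [11]. Postponement by a planner who keeps re-optimizing is familiar in economics [12], where it is caused by changing preferences; here the objective never changes. We know of no earlier result on stalling at the separatrix or on its dependence on the sampling time.

*Outline of the Paper.* Section II collects notation. In Section III we formulate the problem and state the results, which we prove in Section IV. Section V contains applications and the chattering example.

## II. Preliminaries

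Consider a system

$$\dot x=f(x,u),\qquad x(0)=x_0,\tag{2}$$

with $x\in\mathcal D\subset\mathbb R^n$ and a measurable control signal with values in $[0,M]$. Its flow is $\phi(t,x,u)$. We write $x\succeq y$ if $x-y$ has nonnegative entries, $x\succ y$ if in addition $x\ne y$, and $x\gg y$ if all the entries are positive. We denote the $1$-norm by $|\cdot|$ and the vector of ones by $\mathbf 1$.

### A. Koopman Operator

Let $x^*$ be an exponentially stable equilibrium of the unforced system, with basin of attraction $\mathcal B^*\subset\mathcal D$. In our setting the Jacobian at $x^*$ has a simple, real, dominant eigenvalue $\lambda_1=-a<0$ with a left eigenvector $w_1\gg0$. The dominant eigenfunction of the Koopman operator is

$$s_1(x)=\lim_{t\to\infty}e^{at}w_1^T(\phi(t,x,0)-x^*),\qquad x\in\mathcal B^*.\tag{3}$$

It satisfies $s_1(\phi(t,x,0))=e^{-at}s_1(x)$, and the level sets of $|s_1|$ are the *isostables* [13]. We set $s_1=-\infty$ on $\mathcal D\setminus\mathcal B^*$.

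**Definition 1** ([2]). The *pulse control function* is $r(x,\mu,\tau)=s_1(\phi(\tau,x,\mu))$.

### B. Monotone Systems

Let $\mathcal D$ be a forward-invariant box. If $\partial_xf$ is Metzler (has nonnegative off-diagonal entries) and $\partial_uf\succeq0$, the flow is increasing in $x$ and $u$ [14]. If $\partial_xf$ is also irreducible, then $\partial_x\phi(t,x,\mu)$ has positive entries for $t>0$ and constant $\mu$ [15, Ch. 4, Thm. 1.1]. By compactness, there are $c,C>0$ such that, entrywise and for all $x\in\mathcal D$, $\mu\in[0,M]$, $t\in[0,1]$,

$$c\,\mathbf 1\mathbf 1^T\preceq\partial_x\phi(1,x,\mu)\preceq C\,\mathbf 1\mathbf 1^T,\qquad \partial_x\phi(t,x,\mu)\succeq cI.\tag{4}$$

## III. Closed-Loop Convergence to an Isostable

### A. Problem Formulation and Discussion

We make the following assumptions on the system.

- **A1.** The box $\mathcal D=\{x:\underline x\preceq x\preceq\overline x\}$ is forward-invariant under all control signals, and $f$ is $C^2$ near $\mathcal D\times[0,M]$.
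- **A2.** On $\mathcal D\times[0,M]$, the matrix $\partial_xf$ is Metzler and irreducible (no condition if $n=1$), and $\partial_uf\succ0$.
- **A3.** The unforced system has two exponentially stable equilibria $x^\bullet$ and $x^*$ in the interior of $\mathcal D$, with basins $\mathcal B^\bullet\ni\underline x$ and $\mathcal B^*\ni\overline x$. At every other equilibrium in $\mathcal D$ the Jacobian has an eigenvalue with positive real part.

We call $\Sigma=\mathcal D\setminus(\mathcal B^\bullet\cup\mathcal B^*)$ the *separatrix*. It may contain periodic orbits or more complicated invariant sets. Two energies are attached to the initial state:

$$\mathcal E_{\rm sw}=\inf\{\mu\tau:r(x_0,\mu,\tau)>-\infty\},\qquad \mathcal E_{\rm iso}=\inf\{\mu\tau:r(x_0,\mu,\tau)\ge0\}.$$

- **A4.** We have $x_0\in\mathcal B^\bullet$, and the budget satisfies $\mathcal E_{\rm sw}<\mathcal E_{\max}<\mathcal E_{\rm iso}$.

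Below this range no pulse switches the system. Above it, one pulse reaches the zero isostable, and the convergence time is bounded independently of the tolerance.

For a state with $s_1(x)\le-\varepsilon$ and a budget $\mathcal E$, the least time in which a pulse, followed by free motion, reaches $\{|s_1|\le\varepsilon\}$ is

$$\begin{aligned}V(x,\mathcal E)=\min_{0\le\mu\le M,\ \tau\ge0}\quad&\tau+\frac1a\ln\frac{|r(x,\mu,\tau)|}{\varepsilon}\\ \text{subject to}\quad& r(x,\mu,\tau)\le-\varepsilon,\qquad\mu\tau\le\mathcal E.\end{aligned}\tag{5}$$

This is the program of [2, Thm. 1] with a bound on the magnitude. The objective is at least $\tau$, so the minimum is attained when it is finite.

*Problem 1. Closed-loop convergence.* Let $t_k=kh$ and $\mathcal E_0=\mathcal E_{\max}$. At time $t_k$, given the state $x_k$ and the remaining energy $\mathcal E_k$, choose any minimizer $(\mu_k,\tau_k)$ of (5) and apply the signal (1) for $h$ time units. Stop when $s_1=-\varepsilon$. Estimate the stopping time $\mathcal T_{\rm conv}$ and the switching time $\mathcal T_{\rm sw}=\inf\{t:x(t)\in\mathcal B^*\}$.

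Throughout, $c$ and $C$ are positive constants that may change from line to line and never depend on $h$, $\varepsilon$ or the choice of minimizers. We first record two baselines.

**Proposition 1.** *Let A1–A3 hold and $x_0\in\mathcal B^\bullet$.*

*(i) If $\mathcal E_{\rm sw}<\infty$, then $\mathcal E_{\rm sw}<\mathcal E_{\rm iso}$. Moreover, $\mathcal E_{\rm sw}\to0$ as $x_0\to\Sigma$.*

*(ii) Under A4 and for small $\varepsilon$, we have $V(x_0,\mathcal E_{\max})=a^{-1}\ln(W_0/\varepsilon)$ with $W_0>0$ independent of $\varepsilon$. An optimal open-loop pulse has length at most $C$, and it still switches the system if its last $c$ units of energy are withheld.*

*(iii) If, in (ii), the program is solved just once more, when $s_1=-2\max\{1,W_0\}$, then the convergence time is at most $C$.*

### B. The Convergence Time under Fast Sampling

Let

$$\Lambda=\frac1{|\lambda_1|}\ln\frac1{h+\varepsilon}.$$

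**Theorem 1.** *Consider Problem 1 under A1–A4. For all sufficiently small $h$ and $\varepsilon$, the following statements hold.*

*(i) $\mathcal T_{\rm sw}\le\mathcal T_{\rm conv}\le\Lambda+C\sqrt\Lambda$.*

*(ii) For $t_k\le\mathcal T_{\rm sw}$,*

$$c\sqrt{1+t_k}\le1+\ln(\mathcal E_{\max}/\mathcal E_k)\le C\sqrt{1+t_k}.$$

*For each neighborhood $\mathcal N$ of $\Sigma$ there is a time $t_{\mathcal N}$, independent of $h$ and $\varepsilon$, such that $x_k\in\mathcal N$ whenever $t_{\mathcal N}\le t_k\le\mathcal T_{\rm sw}$.*

*(iii) Either the control signal **chatters**, meaning that its total variation on $[0,C]$ is at least $c/h$, or the closed loop **stalls**:*

$$\mathcal T_{\rm sw}\ge\Lambda-C\sqrt\Lambda,\qquad\mathcal T_{\rm conv}-\mathcal T_{\rm sw}\ge c\sqrt\Lambda.\tag{6}$$

In a stall, both times equal $\Lambda+O(\sqrt\Lambda)$, and the order of the error cannot be lowered for both of them.

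Let $\mathcal E_{\min}\le\mathcal E_{\rm sw}$ be the infimum of $\int u\,dt$ over all control signals that steer $x_0$ into $\mathcal B^*$.

**Theorem 2.** *For every system satisfying A1–A3 there is $\eta>0$ with the following property. If A4 and one of the conditions below hold, then (6) holds for all sufficiently small $h$ and $\varepsilon$.*

*(i) $\mathcal E_{\max}<\mathcal E_{\min}+\eta$.*

*(ii) $n=1$, $f$ is affine in $u$, and $x_0\ge x^\bullet$.*

*(iii) For all $x\notin\mathcal B^*$ and $\mathcal E\le\mathcal E_{\max}$ such that $\sup\{e^{a\tau}r(x,\mu,\tau):\mu\tau\le\mathcal E\}$ is finite and negative, at most one pulse attains this supremum.*

By Proposition 1(i), condition (i) and A4 hold together on a nonempty interval of budgets whenever $x_0\in\mathcal B^\bullet$ is close to $\Sigma$. Thus *every* system satisfying A1–A3 has initial states and budgets for which the closed loop stalls. Such an interval also exists for any $x_0\in\mathcal B^\bullet$ from which pulses are energy-optimal, that is, $\mathcal E_{\min}=\mathcal E_{\rm sw}<\infty$.

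### C. Is Faster Sampling Better?

For $\varepsilon\le h$, the three policies compare as follows.

| Policy | Switching time | Convergence time |
|---|---|---|
| Open loop | $O(1)$ | $a^{-1}\ln(1/\varepsilon)+O(1)$ |
| One event-based update | $O(1)$ | $O(1)$ |
| Period $h$, under Theorem 2 | $\sim a^{-1}\ln(1/h)$ | $\sim a^{-1}\ln(1/h)$ |

The intuition is as follows. Inside $\mathcal B^*$, any leftover energy suffices to reach the zero isostable with a long, weak pulse. Crossing the separatrix with energy to spare would therefore improve the predicted arrival time a great deal. A fast controller, however, adopts a weaker pulse as soon as it is barely better than the current one, and gains almost nothing. It keeps doing so instead of crossing.

The stall also removes the robustness that the open-loop pulse has by Proposition 1(ii).

**Corollary 1.** *Suppose that (6) holds in Theorem 1. If the supply of energy runs out while the controller believes that $Ce^{-c\sqrt\Lambda}$ units remain, then the system does not switch.*

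*Proof:* By Theorem 1(ii), less than this amount remains at the last sampling instant outside $\mathcal B^*$. The control therefore stops outside $\mathcal B^*$. ∎

## IV. Proof of the Main Result

### A. Properties of the Pulse Control Function

In this subsection we assume A1–A3. The first lemma is proved in the Appendix.

**Lemma 1.** *(i) The function $s_1$ is $C^2$ on $\mathcal B^*$, and $\nabla s_1\gg0$.*

*(ii) The map $s_1:\mathcal D\to[-\infty,\infty)$ is increasing and continuous.*

*(iii) $\partial_x\phi(t,x,0)\mathbf 1\succeq ce^{ct}\mathbf 1$ for all $x\in\Sigma$ and $t\ge0$.*

*(iv) Every pulse with $\mu\tau>0$ maps $\Sigma$ into $\mathcal B^*$.*

Fix $R\ge1$, and let $\ell(\mathcal E)=1+\ln(\mathcal E_{\max}/\mathcal E)$. The constants in this subsection depend only on the system and $R$, except that those in bounds involving $\ell$ also depend on $\mathcal E_{\max}$.

The set $\mathcal S_R=\{s_1\ge-R\}$ is compact and lies at a distance $d_R>0$ from $\mathcal D\setminus\mathcal B^*$. Along any trajectory in $\mathcal B^*$,

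$$\frac{d}{dt}s_1=-as_1+\kappa(x,u)u,\qquad\kappa(x,u)=\int_0^1\nabla s_1(x)^T\partial_uf(x,\vartheta u)\,d\vartheta,\tag{7}$$

and $c\le\kappa\le C$ on $\mathcal S_R$. Hence $\mathcal S_R$ and $\mathcal B^*$ are forward-invariant under all control signals. A pulse with $r>-\varepsilon$ can be cut short, so every pulse with $\mu\tau\le\mathcal E$ gives

$$\varepsilon e^{aV(x,\mathcal E)}\le e^{a\tau}\max\{-r(x,\mu,\tau),\varepsilon\}.\tag{8}$$

We will also use the following fact.

**(W)** Sufficiently weak constant inputs cannot switch the system from a given compact subset of $\mathcal B^\bullet$.

Indeed, the trajectories enter, in bounded time, a small sublevel set of a quadratic Lyapunov function for $x^\bullet$, and this set is invariant under weak inputs.

For a pulse from $x$ with endpoint $y\in\mathcal S_R$, write $\kappa=\kappa(y,\mu)$ and, for $0\le t\le\tau$,

$$p(t)^T=\nabla s_1(y)^T\partial_x\phi(\tau-t,\phi(t,x,\mu),\mu),\qquad q(t)=p(t)^T\partial_uf(\phi(t,x,\mu),\mu).$$

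Then $\partial_xr=p(0)^T$ and $\partial_\mu r=\int_0^\tau q\,dt$. The adjoint equation, (4) and Lemma 1(i) give

$$|\dot p|\le C|p|,\qquad p\succeq c|p|\mathbf 1,\qquad c|p|\le q\le C|p|.\tag{9}$$

Pulses that spend the whole budget are described by

$$G(x,\mathcal E,\mu)=-e^{a\tau}r(x,\mu,\tau),\qquad\tau=\mathcal E/\mu.$$

By (7), $\partial_\tau(e^{a\tau}r)=e^{a\tau}\kappa\mu$. Therefore

$$\partial_xG=-e^{a\tau}p(0)^T,\qquad\partial_{\mathcal E}G=-e^{a\tau}\kappa,\qquad\partial_\mu G=e^{a\tau}\int_0^\tau(\kappa-q)\,dt.\tag{10}$$

For higher derivatives a crude bound suffices.

**(S)** Let $L\ge1$, $\tau\le L$ and $r(x,\mu,\tau)\ge-R$. Within distance $e^{-CL}$ of $(x,\mu,\tau)$, the first two derivatives of $r$ are bounded by $e^{CL}$. If also $\mu\ge e^{-L}$, the same holds for $G$ near $(x,\mu\tau,\mu)$, and $\mathcal E/\mu$ varies there by at most $1$.

Indeed, Gronwall's inequality bounds the first two derivatives of $\phi$ by $e^{CL}$ up to time $L+1$. The perturbed endpoints thus stay in $\mathcal S_{2R}$, and the chain rule applies.

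**Lemma 2.** *(i) There is $\bar\mu\in(0,\min\{M,1/2\})$ such that every pulse with $0<\mu\le\bar\mu$ and $-R\le r\le0$ satisfies*

$$\partial_\mu r\le C(1+|p(0)|),\qquad\tau\le C\ln\frac{1+|p(0)|}{\mu}.$$

*(ii) If $x\in\mathcal B^*$, $s_1(x)<0$ and $0<\mathcal E\le\mathcal E_{\max}$, then some pulse from $x$ has $r=0$, $\mu\tau\le\mathcal E$ and $\tau\le C\ell(\mathcal E)$.*

*Proof:* (i) By Lemma 1(iii), there are $T$, $\bar\mu$ and an open neighborhood $\mathcal N$ of $\Sigma$ such that

$$\partial_x\phi(T,z,\nu)\mathbf 1\succeq2\cdot\mathbf 1\qquad(z\in\mathcal N,\ \nu\le\bar\mu).\tag{11}$$

The sets $\mathcal B^\bullet\setminus\mathcal N$ and $\mathcal B^*\setminus\mathcal N$ are compact. Choose $R'\ge R$ with $\mathcal B^*\setminus\mathcal N\subset\mathcal S_{R'}$. Decrease $\bar\mu$ so that (W) applies to $\mathcal B^\bullet\setminus\mathcal N$. By exponential stability of $x^*$, we can also arrange that $\partial_x\phi(T',z,\nu)\mathbf 1\preceq\frac12\mathbf 1$ for some $T'$ and all $z\in\mathcal S_{R'}$, $\nu\le\bar\mu$.

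Let $\theta\le\tau$ be the first time at which the trajectory is in $\mathcal S_{R'}$. Before $\theta$ it lies in $\mathcal N$. Hence

$$|p(t)|\le Ce^{-ct}|p(0)|\quad(t\le\theta),\qquad|p(t)|\le Ce^{-c(\tau-t)}\quad(t\ge\theta),\tag{12}$$

and integration gives the bound on $\partial_\mu r$. By (7),

$$0\ge e^{a(\tau-\theta)}r\ge-R'+c\mu\,(e^{a(\tau-\theta)}-1),$$

so $\tau-\theta\le C\ln(1/\mu)$. Then (9) gives $|p(\theta)|\ge ce^{-C(\tau-\theta)}\ge\mu^C$. By (12), $e^{c\theta}\le C|p(0)|\mu^{-C}$, and the bound on $\tau$ follows.

(ii) By (7), a constant input $\mu\in(0,\bar\mu]$ reaches $s_1=0$ at a finite time $\tau$. Define $\theta$ as above. For $\nu\le\mu$ and $t<\theta$, monotonicity gives $\phi(t,x,\nu)\in\mathcal B^*\setminus\mathcal S_{R'}\subset\mathcal N$. By (4) and A2, $\partial_\nu\phi(2,x,\nu)\succeq c\mathbf 1$. If $\theta\ge2$, it follows from (11) that $\partial_\nu\phi(\theta,x,\nu)\succeq ce^{c\theta}\mathbf 1$.

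Integrating over $\nu\in[0,\mu]$ gives $\mu e^{c\theta}\le C$, because $\mathcal D$ is bounded. Thus $\tau\le C'\ln(1/\mu)$ for a constant $C'$, and $\mu\tau\le C'\sqrt\mu$. Take $\mu=\min\{\bar\mu,(\mathcal E/C')^2\}$. ∎

**Lemma 3.** *Let $x\notin\mathcal B^*$ and $\mathcal E\le\mathcal E_{\max}$, and let $(\mu,\tau)$ be a minimizer of (5) with $r\ge-R$.*

*(i) If $\mu<M$ or $r<-\varepsilon$, then $\mu\tau=\mathcal E$.*

*(ii) $c\,\ell(\mathcal E)\le\tau\le C\ell(\mathcal E)$ and $\mu\ge e^{-C\tau}$.*

*(iii) There is $\mu_*(R)>0$, depending only on the system and $R$, such that if $\mu\le\mu_*(R)$ and $r<-\varepsilon$, then $\tau\ge1$, $\int_0^\tau(\kappa-q)\,dt=0$, and*

$$p(t)^T\partial_uf(z,\nu)\ge\kappa+1\qquad(0\le t\le1,\ z\in\mathcal D,\ 0\le\nu\le M).$$

*Proof:* (i) This follows the argument of [2, Thm. 1]. Suppose that $\mu\tau<\mathcal E$. If $r<-\varepsilon$, a longer pulse is better by (7). If $r=-\varepsilon$ and $\mu<M$, a stronger pulse reaches the target earlier.

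(ii) The unforced trajectory stays outside $\mathcal B^*$, so

$$d_R\le|\phi(\tau,x,\mu)-\phi(\tau,x,0)|\le C\mu\tau e^{C\tau}.$$

Since $\mu\le M$, we get $\tau\ge c$ and then $\mu\ge e^{-C\tau}$. Since $\mu\tau\le\mathcal E$, we also get $\ell(\mathcal E)\le C\tau$.

If $\mu>\bar\mu$, then $\tau\le\mathcal E_{\max}/\bar\mu$. Otherwise $\mu<M$ and $\partial_\mu G\ge0$. Indeed, if $\partial_\mu G<0$, a slight increase of $\mu$ would lower both $G$ and $\varepsilon e^{a\mathcal E/\mu}$, contradicting (8). By (9) and (10),

$$c|p(0)|\le\int_0^\tau q\,dt\le\kappa\tau.$$

Lemma 2(i) now gives $\tau\le C\ln((1+C\tau)\tau/\mathcal E)$, whence $\tau\le C\ell(\mathcal E)$.

(iii) Take $\mu_*\le\bar\mu$. Since $r<-\varepsilon$, the magnitude can be varied in both directions along $\mu\tau=\mathcal E$, so $\partial_\mu G=0$. By (ii) and Lemma 2(i),

$$c\ln(1/\mu)\le\kappa\tau=\partial_\mu r\le C(1+|p(0)|).$$

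Thus $\tau$ and $|p(0)|$ are as large as we wish if $\mu_*$ is small. The last claim follows from (9) and A2. ∎

*Proof of Proposition 1:* By (W), all pulses that switch $x_0$ have $\mu\ge\mu_{\min}$ for some $\mu_{\min}>0$. Let $f_{\max}=\max|f|$.

(i) A pulse with $r\ge0$ spends at least $d_1/f_{\max}$ time units in $\mathcal B^*$. Hence $\mathcal E_{\rm iso}\ge\mathcal E_{\rm sw}+\mu_{\min}d_1/f_{\max}$. By Lemma 1(iv), a pulse of arbitrarily small energy switches a whole neighborhood of $\Sigma$.

(ii), (iii) The set $\{\mu_{\min}\le\mu\le M,\ \mu\tau\le\mathcal E_{\max}\}$ is compact, and $r<0$ on it by A4. For small $\varepsilon$ the constraint $r\le-\varepsilon$ is therefore inactive, and $W_0=\min e^{a\tau}|r|\in(0,\infty)$.

An optimal pulse ends in $\mathcal S_R$, where $R=\max\{1,W_0\}$. Passing from $s_1=-2R$ to $s_1=-R$ takes at least $c$ time units. Hence at least $c$ units of energy are unspent when $s_1=-2R$, and the state is then already in $\mathcal B^*$. This proves (ii), and (iii) follows from Lemma 2(ii). ∎

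### B. Analysis of the Closed Loop

*Proof of Theorem 1:* (o) Write $r_k=r(x_k,\mu_k,\tau_k)$ and

$$W_k=\varepsilon e^{a(t_k+V(x_k,\mathcal E_k))}=e^{a(t_k+\tau_k)}|r_k|.$$

The unused part of a pulse is feasible at the next step. Hence $W_k$ is nonincreasing and $\varepsilon e^{a\mathcal T_{\rm conv}}\le W_k$. In particular, $r_k\ge-R$ with $R=\max\{1,W_0\}$.

Let $K$ be the last index with $x_K\notin\mathcal B^*$, so that $t_K\le\mathcal T_{\rm sw}<t_{K+1}$. Lemma 3 applies for all $k\le K$. For small $h$, we have $\tau_k\ge2h$ for these $k$. We also have $s_1(x_{K+1})<-1$, since $|x_{K+1}-x_K|<d_1$.

*Point (ii).* Let $\ell_k=\ell(\mathcal E_k)$ and $k\le K$. We have $\mathcal E_{k+1}=\mathcal E_k-h\mu_k$ and $\mu_k/\mathcal E_k\le1/\tau_k$. Equality holds unless $\mu_k=M$, in which case $\mu_k/\mathcal E_k\ge M/\mathcal E_{\max}$. By Lemma 3(ii),

$$ch/\ell_k\le\ell_{k+1}-\ell_k\le Ch/\ell_k.$$

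Thus $\ell_k^2$ grows by between $ch$ and $Ch$ per step, and

$$c\sqrt{1+t_k}\le\ell_k\le C\sqrt{1+t_k}\qquad(k\le K+1).\tag{13}$$

For $k\le K$ it follows that $\tau_k\le C\sqrt{1+t_k}$ and $\mu_k\le Ce^{-c\sqrt{t_k}}$. Since the magnitude $\mu_k$ switches $x_k$, the statement about $\mathcal N$ follows from (W).

We note two consequences. There is a constant $t_*$ such that $\mu_k\le\mu_*(R)$ whenever $t_*\le t_k\le t_K$. Also, for $t_k\le\min\{t_K,2\Lambda\}$, fact (S) applies to the $k$-th pulse and to its unused part, with derivative bound $B=e^{C_0\sqrt\Lambda}$ and radius $1/B$, for a constant $C_0$. Since $h\le e^{-a\Lambda}$, we have $hB\to0$ as $\Lambda\to\infty$.

*Point (i).* If $h\le\varepsilon$, the claim follows from $\mathcal T_{\rm conv}\le a^{-1}\ln(W_0/\varepsilon)$. Let $h>\varepsilon$, so that $h\ge\frac12e^{-a\Lambda}$, and put $t=\Lambda+2C_0a^{-1}\sqrt\Lambda$. It suffices to show that $\mathcal T_{\rm conv}\le t+C\sqrt\Lambda$.

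If $t_K\le t+2$, this follows from Lemma 2(ii) at $x_{K+1}$ and (13). Otherwise, consider the steps with $t_k\in[t,t+1]$. If $r_k=-\varepsilon$ at one of them, then $\mathcal T_{\rm conv}\le t_k+\tau_k$ and we are done. If not, Lemma 3(iii) applies at each of them. Formula (10) for the unused part of the pulse gives

$$\partial_\mu G(x_{k+1},\mathcal E_{k+1},\mu_k)=e^{a(\tau_k-h)}\int_h^{\tau_k}(\kappa-q)\,ds=e^{a(\tau_k-h)}\int_0^h(q-\kappa)\,ds\ge h.$$

By Taylor's formula, replacing $\mu_k$ with $\mu_k-h/B$ lowers $G$ by at least $h^2/(2B)$. Since $e^{at_{k+1}}G(x_{k+1},\mathcal E_{k+1},\mu_k)=W_k$, inequality (8) yields

$$W_{k+1}\le\max\Big\{W_k-\frac{h^2e^{at}}{2B},\ \varepsilon e^{a(t_k+\tau_k+1)}\Big\}.$$

If the second term is ever the larger one, then $\mathcal T_{\rm conv}\le t_k+\tau_k+1$ and we are done. Otherwise, summing over at least $1/(2h)$ steps gives $W_0\ge he^{at}/(4B)\ge B/8$. This is false for large $\Lambda$.

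*Point (iii).* The second inequality in (6) follows from the first. Let $t'>t_{K+1}$ be the time at which $s_1=-1$. Integrating (7) from $t'$ and using (13), we get

$$e^{-a(\mathcal T_{\rm conv}-t')}\le\varepsilon+C\mathcal E_{K+1}\le Ce^{-c\sqrt\Lambda}.$$

Suppose now that $\mathcal T_{\rm sw}<\Lambda-C_1\sqrt\Lambda$. We show that the control signal chatters. Put $\delta=e^{-\sqrt\Lambda}$. We choose $C_1$ so large that each of the finitely many error terms of the form $(h+\varepsilon)e^{at_K+C\sqrt\Lambda}$ below is at most $\delta$.

*Step 1: $W_k$ falls almost to zero, in small steps.* For $k<K$, the pulse $(\mu_{k+1},\tau_{k+1})$ is within the budget at step $k$. Starting it from $x_k$ instead of $x_{k+1}$ changes $r$ by at most $ChB$. By (8),

$$W_k\le W_{k+1}+\delta.$$

Similarly, the pulse that Lemma 2(ii) provides at $x_{K+1}$ has length at most $C\sqrt\Lambda$. Started from $x_K$, it has $r\ge-he^{C\sqrt\Lambda}$ by (S). Hence $W_K\le\delta$.

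Let $m=\min\{1,W_0\}$ and $\mathcal I=\{k<K:m/4\le W_{k+1}\le m\}$. This is a set of consecutive integers, and

$$\sum_{k\in\mathcal I}(W_k-W_{k+1})\ge\tfrac34m-\delta.\tag{14}$$

For $k\in\mathcal I$ we have $-1\le r_{k+1}<-\varepsilon$, since $r_{k+1}=-\varepsilon$ would give $W_{k+1}\le\delta$. By Lemma 3(i),

$$W_{k+1}=e^{at_{k+1}}G(x_{k+1},\mathcal E_{k+1},\mu_{k+1}).$$

*Step 2: the gain from one revision.* Let $k\in\mathcal I$ and $\Delta_k=\mu_k-\mu_{k+1}$. Had the magnitude $\mu_{k+1}$ been adopted one step earlier, the state and energy at time $t_{k+1}$ would have been

$$x'=x_{k+1}-h\Delta_k\,(b_k+O(h)),\qquad\mathcal E'=\mathcal E_{k+1}+h\Delta_k.$$

Here $b_k$ is the mean of $\partial_uf(x_k,\nu)$ over $\nu$ between $\mu_k$ and $\mu_{k+1}$. By (10) and Taylor's formula,

$$G(x',\mathcal E',\mu_{k+1})=G(x_{k+1},\mathcal E_{k+1},\mu_{k+1})+h\Delta_k\sigma_k,$$

$$\sigma_k=e^{a\tau_{k+1}}\big(p(0)^Tb_k-\kappa\big)+O(hB),\tag{15}$$

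where $p$ and $\kappa$ belong to the $(k+1)$-th pulse.

Apply (8) at step $k$ to the pulse of magnitude $\mu_{k+1}$ and energy $\mathcal E_k$. We have $G(x_k,\mathcal E_k,\mu_{k+1})=e^{ah}G(x',\mathcal E',\mu_{k+1})$. After multiplication by $e^{at_k}$, the term with $\varepsilon$ in (8) is at most $\delta<W_k$, so it can be dropped. Therefore

$$0\le W_k-W_{k+1}\le he^{at_{k+1}}\sigma_k\Delta_k.\tag{16}$$

In particular, $\sigma_k>0$ forces $\Delta_k\ge0$.

*Step 3: late revisions gain almost nothing.* If $k\in\mathcal I$ and $t_{k+1}\ge t_*$, then $0<\sigma_k\le CB$ by Lemma 3(iii) and (S). The corresponding $\Delta_k$ are nonnegative, so their sum telescopes to at most $M$. By (16), these steps contribute at most $M\delta$ to (14).

On the remaining set $\mathcal I_0=\{k\in\mathcal I:t_{k+1}<t_*\}$ we have $\tau_{k+1}\le C$, so $e^{at_{k+1}}|\sigma_k|\le C$. Now (14) and (16) give

$$\sum_{k\in\mathcal I_0}|\Delta_k|\ge c/h.\tag{17}$$

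The control signal equals $\mu_k$ on $[t_k,t_{k+1})$ for $k\le K$, so it chatters. ∎

*Proof of Theorem 2:* It suffices to contradict (17). In cases (i) and (ii) we show that $\sigma_k>0$ on $\mathcal I_0$. The sum in (17) then telescopes and is at most $M$.

(i) Let $\eta=\mu_*(1)\,d_1/f_{\max}$, which depends only on the system. For $k\in\mathcal I_0$, the $(k+1)$-th pulse starts outside $\mathcal B^*$ and ends in $\mathcal S_1$. It therefore spends at least $d_1/f_{\max}$ time units in $\mathcal B^*$.

Suppose that $\mu_{k+1}>\mu_*(1)$. Follow the closed loop until $t_{k+1}$, and then apply this pulse until just after it enters $\mathcal B^*$. This gives $\mathcal E_{\min}\le\mathcal E_{\max}-\eta$, contrary to the hypothesis. Hence Lemma 3(iii) applies with $R=1$, and $\sigma_k>0$.

(ii) Write $f=f_0(x)+g(x)u$. By monotonicity $x_{k+1}\ge x^\bullet$, and $x_{k+1}\notin\mathcal B^*$, so $f_0(x_{k+1})\le0$ by A3. Along the $(k+1)$-th pulse the product $p\,f$ is constant. Comparing its values at the two ends and using (7), we obtain

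$$\mu_{k+1}\big(p(0)g(x_{k+1})-\kappa\big)=a|r_{k+1}|-p(0)f_0(x_{k+1})\ge a|r_{k+1}|.$$

On $\mathcal I_0$ we have $e^{a\tau_{k+1}}|r_{k+1}|\ge me^{-at_*}/4$ and $b_k=g(x_{k+1})+O(h)$. By (15), $\sigma_k\ge c-O(hB)>0$.

(iii) Suppose that (17) holds along a sequence $(h,\varepsilon)\to0$. Since $\mathcal I_0$ has at most $t_*/h$ elements, some $k\in\mathcal I_0$ has $|\Delta_k|\ge c$. Along a subsequence, $(x_k,\mathcal E_k)$ and $(x_{k+1},\mathcal E_{k+1})$ tend to a common limit $(x,\mathcal E)$ with $x\notin\mathcal B^*$ and $\mathcal E>0$. The two pulses have bounded length, so we may assume that they converge to two distinct pulses of energy at most $\mathcal E$. By Step 1, both limits satisfy

$$-e^{a\tau}r=\omega:=\lim e^{-at_k}W_k>0.$$

A pulse from $x$ with energy at most $\mathcal E$ and $-e^{a\tau}r<\omega$ would, after slight shortening, contradict (8) at step $k$ far along the sequence. Thus the supremum in (iii) equals $-\omega$ and is attained twice, a contradiction. ∎

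## V. Applications

### A. A Scalar Switch and the Generalized Repressilator

Consider $\dot x=x(1-x)(x-\vartheta)+u$ with $0<\vartheta<1$, $x_0=0$, and $M$ large enough to switch the system. Theorem 2(ii) applies to every budget in $(\mathcal E_{\rm sw},\mathcal E_{\rm iso})$. Both $\mathcal T_{\rm sw}$ and $\mathcal T_{\rm conv}$ are asymptotic to $(1-\vartheta)^{-1}\ln(1/(h+\varepsilon))$.

The eight-species repressilator of [2] is $\dot x_i=H(x_{i-1})-x_i$, with cyclic indices, $H(z)=1+40/(1+z^2)$, and $u$ added to the first equation. After a change of sign of the even coordinates, it satisfies A1 and A2 on $[1/2,42+M]^8$.

Since $H\circ H$ is increasing, the equilibria correspond to the real roots of the quintic equation $H(H(z))=z$. This equation has the factor $z^3-z^2+z-41$, whose only real root is $z\approx3.71$. At that root $|H'|\approx1.36>1$, so the symmetric equilibrium is linearly unstable. The remaining two roots give the two stable equilibria, which are the least and the greatest ones and attract the extreme corners. Thus A3 holds.

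Theorem 1 therefore applies under A4, and Theorem 2(i) gives stalling for initial states near the separatrix and small budgets satisfying A4. We have not determined which alternative occurs for $x_0=x^\bullet$.

### B. Chattering Can Avoid the Delay

**Proposition 2.** *There are a planar system, an initial state and a budget satisfying A1–A4 such that $\mathcal T_{\rm conv}\le3$ for all $h\le1/8$ and all $\varepsilon>0$.*

By Theorem 1, the control signal in this example chatters for small $h$ and $\varepsilon$. That alternative therefore cannot be removed.

*Proof:* Let $M=1$ and choose smooth functions as follows.

- $g$ is bounded, $g'\ge-1/2$, and $g(\xi)\le-1$ for large $\xi$. Its zeros are $0$, $1/2$ and $1$, and they are simple.
- $0\le\psi\le1$, with $\psi(t)=0$ for $t\le1/4$ and $\psi(t)=1$ for $t\ge1/2$.
- $\gamma'>0$ and $\gamma(u)\le u$ on $[0,1]$, with $\gamma(u)=u/4$ for $u\le1/4$ and $\gamma(u)=u$ for $u\ge1/3$.
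- $0\le\rho\le1$ is supported in $(1/4,4)\times(1/3,2)$ and equals $1$ on $[1/2,3]\times[1/2,1]$.

Put $Q(t,u)=\rho(t,u)(u-\tfrac34)(ut-1)$ and consider

$$\dot\xi=F(t,\xi,u)=\psi(t-4)g(\xi)+(1-\psi(t))u+\psi(t)\gamma(u)+\alpha\,\partial_tQ(t,u),\qquad\xi(0)=0,$$

where $\alpha\in(0,1)$ is so small that $\partial_uF>0$.

To make the system autonomous, add the equation $\dot\zeta=-\zeta$, $\zeta(0)=1$, and substitute $t=-\ln\zeta$, with $t=\infty$ for $\zeta\le0$. Since $F$ does not depend on $t$ for $t\le1/4$ or for $t\ge5$, it is smooth in $\zeta$ and $\partial_\zeta F$ is bounded. In the coordinates $x=(\xi+N\zeta,\ \xi-N\zeta)$, the off-diagonal entries of the Jacobian are $\frac12(1+\partial_\xi F\pm\partial_\zeta F/N)$. They are positive for large $N$. A large square centered at the origin is then forward-invariant by monotonicity, and A1–A3 hold on it.

We have $\mathcal B^\bullet=\{\xi<1/2\}$ and $\mathcal B^*=\{\xi>1/2\}$. On the line $\xi=1$ the unforced flow converges at rate $1>a$, so this line is the zero isostable.

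Consider a pulse from the initial state with $\mu\tau<1$. If $\mu\le1/4$, then $\xi\le\mu/2+\mu\tau/4<1/2$ throughout, because $g\le0$ on $[0,1/2]$. If $\mu>1/4$, then $\tau<4$ and

$$\xi(\tau)\le\mu\tau+\alpha Q(\tau,\mu)=1+(\mu\tau-1)\big(1+\alpha\rho(\tau,\mu)(\mu-\tfrac34)\big)<1.$$

Hence $\mathcal E_{\rm iso}\ge1$. The pulse $(3/4,1)$ ends at $\xi=3/4$, so $\mathcal E_{\rm sw}\le3/4$. Any budget $\mathcal E_{\max}\in(1-\alpha/128,1)$ thus satisfies A4.

Take a sampling instant $t\in[1/8,1/4]$. Whatever the controller has done so far, $\xi(t)$ equals the spent energy $U\le1/4$. For $\mu\in\{1/2,1\}$, the pulse that spends the remaining energy ends at a time in $[1/2,3]$, with

$$\xi=\mathcal E_{\max}+\alpha(\mu-\tfrac34)(\mu t+\mathcal E_{\max}-U-1).$$

The mean of these two values is $\mathcal E_{\max}+\alpha t/16>1$. One of the two pulses therefore reaches the zero isostable by time $3$, and (8) gives $\mathcal T_{\rm conv}\le3$. ∎

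## VI. Conclusion

In this paper, we studied the feedback obtained by re-solving the static pulse program at every sampling instant. Under A1–A4, fast sampling makes the control signal chatter or holds the state at the separatrix for a time asymptotic to $|\lambda_1|^{-1}\ln(1/(h+\varepsilon))$. The leading constant depends only on the target equilibrium, although the delay takes place at the separatrix. A single update, triggered by an isostable inside the target basin, avoids both effects. It remains open to characterize the systems and budgets for which chattering occurs.

## Appendix: Proof of Lemma 1

The regularity and monotonicity of $s_1$ are known [16], [17], and the averaging argument in (iii) goes back to [18]. We include proofs for completeness. Note that $\Sigma$ is compact and forward-invariant under the unforced flow. Comparison with the trajectories of $\overline x$ and $\underline x$ shows that $\mathcal B^*$ contains every point of $\mathcal D$ above one of its points, and $\mathcal B^\bullet$ every point below one of its points.

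(i) Let $\tilde f(x)=f(x,0)-\partial_xf(x^*,0)(x-x^*)$. Then (3) becomes

$$s_1(x)=w_1^T(x-x^*)+\int_0^\infty e^{at}w_1^T\tilde f(\phi(t,x,0))\,dt.$$

Near $x^*$, the function $\phi-x^*$ and its first two $x$-derivatives are $O(e^{-3at/4})$. Since $\tilde f$ and $\partial_x\tilde f$ vanish at $x^*$, the integrand and its first two derivatives are $O(e^{-at/2})$. Thus $s_1$ is $C^2$ near $x^*$, with $\nabla s_1(x^*)=w_1\gg0$. The identity $s_1(x)=e^{at}s_1(\phi(t,x,0))$ and (4) extend both properties to $\mathcal B^*$.

(ii) Monotonicity follows from (i) by integration along segments. It remains to prove continuity at $x\in\Sigma$. The limit set of $x$ is compact and invariant, and it does not contain $x^*$. It lies below $x^*$ by comparison with $\overline x$. By strong monotonicity, all its points are $\ll x^*$. Hence, for some small $\beta>0$, we have $\phi(t,x,0)\ll x^*-\beta\mathbf 1$ for all large $t$. For each such $t$ and all $y$ close enough to $x$,

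$$s_1(y)\le e^{at}s_1(x^*-\beta\mathbf 1).$$

The right-hand side tends to $-\infty$ as $t\to\infty$.

(iii) Fix $x\in\Sigma$, and let $v(t)=\partial_x\phi(t,x,0)\mathbf 1$ and $z(t)=f(\phi(t,x,0),0)$. Both solve the variational equation, and the entries of $v(t)$ are comparable by (4). Suppose that $v$ is bounded.

The ratios $z_i/v_i$ at a later time are convex combinations of those at an earlier time. Over one time unit, the weights are bounded below by (4). The ratios therefore converge to a common limit. If the limit is zero, then $z\to0$. If it is not, the trajectory is eventually monotone and hence convergent, so again $z\to0$. Thus the trajectory approaches the compact set of equilibria in $\Sigma$.

On this set, by A2, A3 and compactness, the Perron eigenvalues of the Jacobian and the entries of its normalized Perron vectors are bounded below by a positive constant. So there is $T$ with $\partial_x\phi(T,y,0)\mathbf 1\succeq2\cdot\mathbf 1$ for all $y$ near the set. This makes $v$ unbounded, a contradiction.

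Hence every $x\in\Sigma$ has a time $t_x\ge1$ with $\partial_x\phi(t_x,x,0)\mathbf 1\gg2\cdot\mathbf 1$. This condition is open in $x$, so finitely many times serve all of $\Sigma$. Concatenating them along a trajectory proves the claim.

(iv) Let $x\in\Sigma$. By A2, $y=\phi(\tau,x,\mu)\succ y'=\phi(\tau,x,0)\in\Sigma$. If $y\notin\mathcal B^*$, the segment from $y'$ to $y$ meets neither basin, so it lies in $\Sigma$. By (4) and (iii), the difference $\phi(t,y,0)-\phi(t,y',0)$ is then unbounded, which is impossible in $\mathcal D$. ∎
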